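# Fragmentation of optimal vaccine allocations in an age-structured SIR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of a limited stock of vaccine in an age-structured SIR model where contacts occur between individuals whose ages differ by about $\varepsilon$. We ask whether an optimal allocation targets a few age classes.

We first prove that, as $\varepsilon\to0$, the minimal number of casualties converges to that of a population whose ages do not interact if and only if the contact kernel is positive definite. We then describe the optimal allocations. For Gaussian contacts and a polynomial death rate, each age is vaccinated entirely or not at all. However, for analytic initial data and every nontrivial stock, the vaccinated ages form at least $c\,\varepsilon^{-4/3}$ separate intervals, so they alternate with unvaccinated ages on a scale much finer than the contact range. For exponential contacts, a whole interval of ages is partially vaccinated instead.

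## 1 Introduction

### 1.1 The SIR model with initial vaccination

The SIR model of Kermack and McKendrick [10] was extended to nonlocal contacts by Kendall [9]. When individuals are structured by their age $x\in\mathcal X=[0,A]$, the densities of susceptible and infectious individuals solve

$$
\begin{cases}
\partial_tS=-S\int_{\mathcal X}\beta(x,y)I(t,y)\,dy, & S(0,\cdot)=S_0-v,\\
\partial_tI=S\int_{\mathcal X}\beta(x,y)I(t,y)\,dy-\mu(x)I, & I(0,\cdot)=I_0 .
\end{cases}\tag{1.1}
$$

The *allocation* $v$, with $0\le v\le S_0$, is the density of individuals vaccinated before the outbreak. We write $u=S_0-v$ and $S_\infty=\lim_{t\to\infty}S$. The number of casualties is $D(u)=\int_{\mathcal X}(u-S_\infty)$. With $K$ doses available, the Initial Vaccination Problem is

$$
\text{(IVP)}\qquad\boxed{\ \text{minimize } D(S_0-v)\ \text{ over } 0\le v\le S_0,\quad \textstyle\int_{\mathcal X}v\le K.\ }
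$$

Almeida, Ducasse and Paparelli [2] proved that (IVP) also gives the value of the problem in which doses may be spread over time. They solved it when $\beta$ does not depend on $x$, under a bound on $K$: one vaccinates everybody in a superlevel set of $\beta/\mu$. Their simulation uses a Gaussian kernel, which that theorem does not cover, and it too shows a zone of fully vaccinated ages. This suggests a question: **when contacts occur between similar ages, does the optimal allocation still consist of a few fully vaccinated age classes?**

We take

$$
\beta(x,y)=\frac1\varepsilon J\Big(\frac{x-y}{\varepsilon}\Big)
$$

and denote the minimum in (IVP) by $\mathcal D_\varepsilon$. A constant factor in $\beta$ can be absorbed in $\mu$. We shall see that for Gaussian $J$ the classes are fully vaccinated, but very numerous.

### 1.2 Related results

Duijzer, van Jaarsveld, Wallinga and Dekker [5] studied allocation among finitely many non-interacting populations. They found the convex-concave structure that we use in Lemma 2. Delmas, Dronnier and Zitt [3] minimize the reproduction number instead of the final size. They show that uniform vaccination is optimal for constant degree kernels when this number is convex, and they observe periodic strategies on cycles.

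Fragmentation is known for optimal resource distributions in the logistic-diffusive equation [14]. Mazari, Nadin and Privat [13] bound the perimeter of the optimal set from below by the inverse of the diffusion length. The analogous bound here would be $\varepsilon^{-1}$.

The exponent $4/3$ has appeared in information theory. The optimal input of a Gaussian channel with amplitude constraint $L$ is discrete [16] and has $O(L^2)$ atoms [6]. The order $L^{4/3}$ was predicted in [1, 12]. Firdaus, Barletta and Dytso [8] recently proved the lower bound, and [7] gives an exact counting law.

Section 2.2 uses analyticity and Jensen's formula as in [6, 16]. Section 2.5 shares with [8] a Gaussian weight of width $L^{2/3}$, a commutator estimate and a Fejér kernel. The channel problem is convex and has a constant reference profile. Our problem is not convex, its state solves a nonlinear equation with variable coefficients, and the reference profile has to be located and constructed. Most of the proof deals with these points.

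### 1.3 The decoupled problem

Set $r=1/\mu$ and $g(\Lambda)=1-e^{-\Lambda}$. Suppose that each age only met itself. The number of unvaccinated individuals aged $x$ that leads to $w$ casualties would be

$$
U(x,w)=\frac{w}{g\big(r(x)(w+I_0(x))\big)} .
$$

This function increases with $w$, and we define $\bar w(x)$ by $U(x,\bar w(x))=S_0(x)$. With $M=\int_{\mathcal X}S_0-K$, the decoupled problem is

$$
\boxed{\ \mathcal D_0=\min\Big\{\int_{\mathcal X}w\ :\ 0\le w\le\bar w,\ \int_{\mathcal X}U(x,w(x))\,dx=M\Big\}.\ }
$$

It can be solved one age at a time. For a price $\tau>0$ of a dose, let

$$
\Pi_\tau(x)=\max_{0\le w\le\bar w(x)}\big(\tau U(x,w)-w\big).\tag{1.2}
$$

Lemma 2 provides a price $\tau_0$ and a solution $w_0$ such that $w_0(x)$ belongs to the set $\mathcal W(x)$ of maximizers in (1.2) for $\tau=\tau_0$.

### 1.4 Hypotheses and main results

**Assumptions.** We always assume A.1 and A.2. We assume A.3 only where stated.

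- **A.1** $S_0,I_0,\mu$ are continuous and positive on $\mathcal X$, and $0<K<\int_{\mathcal X}S_0$.
- **A.2** $J$ is continuous, bounded, even and positive, with $\int J=1$ and $\int|x|J<\infty$.
- **A.3** $S_0,I_0,\mu$ are real analytic in a neighborhood of $\mathcal X$.

We write $\hat J(\xi)=\int J(x)\cos(\xi x)\,dx$. The Gaussian kernel is $J(x)=(2\pi)^{-1/2}e^{-x^2/2}$. Optimal allocations exist (Proposition 2.1), and our statements apply to all of them.

The first result explains the simulation of [2].

**Theorem 1.** *Let $J$ be Gaussian and let $\mu$ be a polynomial. For every $\varepsilon>0$, every optimal allocation is a.e. of the form $v=S_0\mathbf 1_E$, with $E$ a finite union of intervals. The least number $N(v)$ of such intervals is at most $C\varepsilon^{-2}$ for small $\varepsilon$.*

Since allocations may oscillate at the scale $\varepsilon$, the decoupled problem need not be the limit of (IVP). The next result says exactly when it is.

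**Theorem 2.**

1. *If $\hat J\ge0$, then $\mathcal D_\varepsilon\to\mathcal D_0$ as $\varepsilon\to0$, with error $O(\varepsilon)$ under A.3. If $\mathcal W(x)$ is also a singleton for a.e. $x$, the optimal allocations converge weakly-$*$ to $S_0-U(\cdot,w_0)$.*
2. *If $\hat J$ takes a negative value, then $\limsup_{\varepsilon\to0}\mathcal D_\varepsilon<\mathcal D_0$.*

Our main result is the following.

**Theorem 3.** *Let $J$ be Gaussian, let $\mu$ be a polynomial and assume A.3. There is $c>0$ such that, for all small $\varepsilon$, every optimal allocation satisfies*

$$
N(v)\ge c\,\varepsilon^{-4/3}.
$$

**Remark 1.1.** There is no condition on the reproduction number, and none on $K$ beyond A.1. The theorem covers constant data. It also covers the data simulated in [2] (Gaussian $S_0$, constant $I_0$, affine $\mu$), although the value $\varepsilon\approx0.16$ used there is not small.

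**Remark 1.2.** The mechanism is as follows. The decoupled problem always asks for partial coverage of some ages, which Theorem 1 forbids, so the allocation oscillates. In units of $\varepsilon$, an oscillation of frequency $\xi$ leaves a ripple of size $e^{-\xi^2/2}$ in the force of infection. We prove that, on a fixed interval of ages, optimality makes the ripple smaller than $\exp(-c\varepsilon^{-2/3})$. This forces $\xi\ge c\varepsilon^{-1/3}$.

**Remark 1.3.** We do not determine the exact order of $N(v)$ between $\varepsilon^{-4/3}$ and $\varepsilon^{-2}$. We expect the lower bound to be sharp.

The last result concerns a kernel with the same limit problem as the Gaussian, but very different optimal allocations.

**Theorem 4.** *Let $J(x)=\frac12e^{-|x|}$ and assume A.3. There is $c>0$ such that, for all small $\varepsilon$, every optimal allocation satisfies $c\le v\le S_0-c$ a.e. on some interval of length $c$.*

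## 2 Proofs of the results

Functions on $\mathcal X$ are extended by zero before being convolved, and $J_\varepsilon$ denotes convolution with $\varepsilon^{-1}J(\cdot/\varepsilon)$. The constants $c,C>0$ are independent of $u$, and of $\varepsilon$ in a bounded range. We set $k=1/g$, so that $k'<0<k''$.

### 2.1 Existence of optimal allocations

Let $z=u-S_\infty$, and let $\Lambda=\int_0^\infty J_\varepsilon I\,dt$ be the cumulative force of infection. Integrating (1.1) gives the final size relation [2, Lemma 4]:

$$
z=u\,g(\Lambda),\qquad \Lambda=J_\varepsilon\big(r(z+I_0)\big),\qquad D(u)=\int_{\mathcal X}z.\tag{2.1}
$$

On $\mathcal X$ we have $c\le J_\varepsilon(rI_0)\le\Lambda\le C$. Hence $J_\varepsilon(rz)\le\theta\Lambda$ for a constant $\theta<1$. Define $T\phi=J_\varepsilon(rz\phi/\Lambda)$.

**Lemma 1 (Stability).** *Let $\|\cdot\|$ be the norm of $L^1(\mathcal X)$ or of $L^\infty(\mathcal X)$. If $\phi,h\ge0$ are bounded and $\phi\le T\phi+h$, then $\|\phi\|\le C\|h\|$. In particular, for every bounded $\tilde\Lambda\ge0$,*

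$$
\|\Lambda-\tilde\Lambda\|\le C\big\|\tilde\Lambda-J_\varepsilon\big(r(ug(\tilde\Lambda)+I_0)\big)\big\|.\tag{2.2}
$$

*Proof.* Since $T\Lambda\le\theta\Lambda$, the operator $T$ contracts the norm $\|\phi/\Lambda\|_\infty$. This gives the $L^\infty$ bound.

For the $L^1$ bound, multiply by $rz$ and use the symmetry of $J$ to get $\int rz\phi\le\theta\int rz\phi+C\int h$. Then $\int\phi\le C\int rz\phi+\int h\le C\int h$.

Finally, the concavity of $g$ gives $u|g(\Lambda)-g(\tilde\Lambda)|\le z|\Lambda-\tilde\Lambda|/\Lambda$, and (2.2) follows. ∎

Because $ue^{-\Lambda}\le z/\Lambda$, the adjoint system

$$
p=1+rq,\qquad q=J_\varepsilon(ue^{-\Lambda}p)\tag{2.3}
$$

has a unique bounded solution, with $0\le q\le C$. We set $\Phi=g(\Lambda)p$, so that $c\le\Phi\le C$.

**Proposition 2.1.** *The gradient of $D$ is $\Phi$. Optimal allocations exist. For each of them $\int u=M$, and there is $\tau\in[\min_{\mathcal X}\Phi,\max_{\mathcal X}\Phi]$ such that, a.e.,*

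$$
u=0\ \text{ on }\{\Phi>\tau\},\qquad u=S_0\ \text{ on }\{\Phi<\tau\}.\tag{2.4}
$$

*Proof.* Let $u_n\to u$ weakly-$*$. Apply (2.2) to $u_n$, with $\tilde\Lambda$ the force of infection of $u$. The right-hand side tends to zero in $L^1$, so $D(u_n)\to D(u)$. Existence follows by compactness.

By (2.2), $\Lambda$ is a Lipschitz function of $u$ in $L^\infty$. Increments therefore satisfy

$$
\delta z=g(\Lambda)\,\delta u+ue^{-\Lambda}J_\varepsilon(r\,\delta z)+O(\|\delta u\|_\infty^2).
$$

Multiplying by $p$ and using (2.3) gives $\int\delta z=\int\Phi\,\delta u+O(\|\delta u\|_\infty^2)$.

Since $\Phi>0$, an optimal allocation uses every dose. Its $u$ also minimizes the linear functional $\tilde u\mapsto\int\Phi\tilde u$ on the admissible set, which is convex. The bathtub principle gives (2.4). ∎

### 2.2 The all-or-nothing property

*Proof of Theorem 1.* By (2.1) and (2.3), $\Lambda$ and $q$ extend to entire functions. They are bounded by $Ce^{y^2/(2\varepsilon^2)}$ at $x+iy$ and tend to zero at infinity on the real axis.

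The equation $\Phi=\tau$ reads $g(\Lambda)(\mu+q)-\tau\mu=0$. The left-hand side is entire, and its quotient by $\mu$ tends to $-\tau$ at $+\infty$. It therefore has finitely many zeros in $\mathcal X$, and (2.4) gives the first claim.

To count the zeros, choose $a>0$ with $\mu>0$ on $[-a,A]$, and set $\Psi=e^\Lambda(1-\tau/p)$. Then $\Phi=\tau$ if and only if $\Psi=1$. Moreover $\Psi'=e^\Lambda H/(\mu+q)^2$, where

$$
H=\Lambda'(\mu+q)(\mu+q-\tau\mu)+\tau(\mu q'-\mu'q).
$$

As $\varepsilon\to0$ we have $\Psi(-a)=1-\tau+o(1)$, whereas $\Psi=1$ somewhere in $\mathcal X$. So $|H(x_1)|\ge c$ at some $x_1\in[-a,A]$.

On the disc of center $x_1$ and radius $2(A+a)$ we have $|H|\le e^{C/\varepsilon^2}$. By Jensen's formula, $H$ has at most $C\varepsilon^{-2}$ zeros in $\mathcal X$. Rolle's theorem concludes the proof. ∎

### 2.3 The limit of short-range contacts

We begin with the decoupled problem.

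**Lemma 2.**

1. *There are $\tau_0>0$ and a measurable selection $w_0(x)\in\mathcal W(x)$ with $\int U(\cdot,w_0)=M$. Consequently $\mathcal D_0=\int w_0=\tau_0M-\int\Pi_{\tau_0}$. Under A.3, $w_0$ can be taken of bounded variation.*
2. *The set $\mathcal W(x)$ has at most one point in $(0,\bar w(x))$. At such a point, $\tau_0\partial_wU=1$ and $\partial_w^2U<0$.*
3. *Let $0\le u\le S_0$ with $\int u=M$. There is a set of positive measure on which $\Pi_{\tau_0}(x)>0$ and either $\bar w(x)\notin\mathcal W(x)$ or $u(x)<S_0(x)$.*

*Proof.* 1. Let $w_\tau^-\le w^+_\tau$ be the extreme maximizers in (1.2). They equal $0$ for small $\tau$ and $\bar w$ for large $\tau$. Since $\partial_wU>0$, we have $w_\tau^+\le w^-_{\tau'}$ for $\tau<\tau'$. Limits of maximizers are maximizers, so $w^-_\tau$ and $w^+_\tau$ are the left and right limits of this monotone family.

Hence some $\tau_0$ satisfies $\int U(\cdot,w^-_{\tau_0})\le M\le\int U(\cdot,w^+_{\tau_0})$. We take $w_0=w_{\tau_0}^-$ to the left of a suitable age and $w_0=w_{\tau_0}^+$ to its right.

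Under A.3, the functions $w^\pm_{\tau_0}$ are definable in the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions. A definable function of one variable is piecewise monotone, with finitely many pieces [4]. Being bounded, $w^\pm_{\tau_0}$ have bounded variation.

2\. With $\Lambda=r(w+I_0)$, one computes

$$
\partial_w^2U=r\,k''(\Lambda)\big[rw-2\tanh(\Lambda/2)\big].
$$

The bracket is strictly increasing in $w$. If it vanished at an interior maximizer, $\tau_0U-w$ would increase to the right of that point. So interior maximizers lie in the interval where $\partial_w^2U<0$, and there is at most one.

3\. The set $Z=\{\Pi_{\tau_0}=0\}$ equals $\{g(rI_0)\ge\tau_0\}$, and $\mathcal W=\{0\}$ on it. Thus $Z$ and $Z'=\{x:\bar w(x)\in\mathcal W(x)\}$ are closed and disjoint. If they do not cover $\mathcal X$, their complement is the required set. Otherwise one of them equals $\mathcal X$. It is $Z'$, because $M>0$. Then $\{u<S_0\}$ is the required set, because $K>0$. ∎

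#### 2.3.1 Lower bound on the number of casualties

Let $\tau(\cdot)$ be positive and continuous. Set

$$
\Pi(x)=\Pi_{\tau(x)}(x),\qquad \Delta(x,w)=\Pi(x)+w-\tau(x)U(x,w),
$$

so that $\Delta\ge0$ for $0\le w\le\bar w(x)$. For $u\not\equiv0$, define on $\mathcal X$

$$
w=\frac{J_\varepsilon(rz)}{r},\qquad\rho=\frac zw,\qquad
\mathcal E=\rho\,\Delta\big(\cdot,\min(w,\bar w)\big)+(w-\bar w)_++\big|J_\varepsilon\big((\rho-1)\sqrt\Pi\big)\big|^2 .
$$

On an interval $X'\subset\mathcal X$ of length at most $\varepsilon$ we have $w\ge c\varepsilon^{-1}\int_{X'}z$. Therefore

$$
\int_{X'}\rho\le C\varepsilon.\tag{2.5}
$$

**Proposition 2.2.** *If $\hat J\ge0$, then, uniformly in $u$,*

$$
\int_{\mathcal X}(\tau u-z)+\int_{\mathcal X}\mathcal E\le\int_{\mathcal X}\Pi+o(1).
$$

*The error is $O(\varepsilon)$ if A.3 holds and $\tau$ is constant.*

The proof rests on an upper bound for $\rho$. The integral of $\rho$ is a similarity-sensitive diversity of order zero, whose maximization on finite sets is studied in [11].

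*Proof.* We call an error *small* if it is $o(1)$ in general and $O(\varepsilon)$ in the second case. Functions are measured in $L^1(\mathcal X)$. For $\psi$ continuous on $\mathcal X$ and $x\in\mathcal X$,

$$
\int_{\mathbb R}\frac1\varepsilon J\Big(\frac{x-y}\varepsilon\Big)|\psi(x)-\psi(y)|\,dy\le o(1)+C\int_{\operatorname{dist}(x,\partial\mathcal X)/\varepsilon}^\infty J .\tag{2.6}
$$

The $o(1)$ is uniform, and it is $O(\varepsilon)$ for Lipschitz $\psi$. In the second case $\bar w$ and $\Pi$ are Lipschitz. By A.2 and (2.5), the right-hand side of (2.6) is small, and it remains small after multiplication by $\rho$.

*Step 1. Reduction to an estimate on $\rho$.* Let $\bar\Lambda=r(\bar w+I_0)$. Since $ug(\bar\Lambda)\le\bar w$,

$$
(\Lambda-\bar\Lambda)_+\le T(\Lambda-\bar\Lambda)_++|J_\varepsilon\bar\Lambda-\bar\Lambda| .
$$

By Lemma 1, $(\Lambda-\bar\Lambda)_+$ is small. The function $\Lambda-r(w+I_0)=J_\varepsilon(rI_0)-rI_0$ is small too. Hence $(w-\bar w)_+$ is small, and so is

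$$
u-\rho\,U(\cdot,w)=z\big[k(\Lambda)-k(r(w+I_0))\big].
$$

Since $\rho\le C$ where $w>\bar w$, we obtain

$$
\tau u-z=\rho\,\Pi-\rho\,\Delta\big(\cdot,\min(w,\bar w)\big)+\text{small}.
$$

*Step 2. The estimate on $\rho$.* Let $\phi=\sqrt\Pi$, and write $\rho\phi=rzh$ with $h=\phi/J_\varepsilon(rz)$. The inequality $2h(x)h(y)\le h(x)^2+h(y)^2$ gives

$$
\langle\rho\phi,J_\varepsilon(\rho\phi)\rangle\le\int rz\,h^2J_\varepsilon(rz)=\int\rho\,\Pi .
$$

Because $0\le\hat J\le1$, it follows that

$$
\|J_\varepsilon((\rho-1)\phi)\|_2^2\le\big\langle(\rho-1)\phi,J_\varepsilon((\rho-1)\phi)\big\rangle
\le\int\Pi-\int\rho\,\Pi+2\int\rho\,\phi\,(\phi-J_\varepsilon\phi).
$$

We have $\phi(x)|\phi(x)-\phi(y)|\le|\Pi(x)-\Pi(y)|$, so the last integral is small by (2.6). Together with Step 1, this proves the proposition. ∎

#### 2.3.2 Construction of competitors

Let $\tilde z,\tilde w\ge0$ be bounded, and suppose that $u=\tilde z\,k(r(\tilde w+I_0))\le S_0$. Then (2.2) with $\tilde\Lambda=r(\tilde w+I_0)$ gives

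$$
\Big|D(u)-\int\tilde z\Big|\le C\big\|J_\varepsilon(r(\tilde z+I_0))-r(\tilde w+I_0)\big\|_{L^1(\mathcal X)}.\tag{2.7}
$$

*Proof of Theorem 2.* 1. Taking $\tilde z=\tilde w=w_0$ gives $\mathcal D_\varepsilon\le\mathcal D_0+o(1)$, with error $O(\varepsilon)$ under A.3. Proposition 2.2 with $\tau=\tau_0$ gives the reverse inequality. It also shows that optimal allocations satisfy

$$
\int_{\mathcal X}\mathcal E\le C\varepsilon\qquad\text{under A.3, with }\tau=\tau_0.\tag{2.8}
$$

Now take $\tau=\tau_0+a\psi$, with $\psi$ continuous and $|a|$ small. For optimal $u_\varepsilon$ we obtain

$$
\limsup_{\varepsilon\to0}\ a\int\psi u_\varepsilon\le\int\big(\Pi_{\tau_0+a\psi}-\Pi_{\tau_0}\big).
$$

Where $\mathcal W(x)$ is a singleton, the derivative of $\Pi_\tau(x)$ at $\tau_0$ is $U(x,w_0(x))$. Letting $a\to0^\pm$ proves the weak convergence.

2\. Let $j=\hat J(\xi)<0$. By Lemma 2, applied to $u=U(\cdot,w_0)$, we have $c\le w_0\le\bar w-c$ on a set $B$ of positive measure. For a small fixed $a>0$, take

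$$
\tilde z=w_0+a\mathbf 1_B\cos(\xi x/\varepsilon),\qquad \tilde w=w_0+aj\mathbf 1_B\cos(\xi x/\varepsilon).
$$

Then $0\le u\le S_0$, and the right-hand side of (2.7) tends to zero. Thus $D(u)\to\mathcal D_0$. Averaging over the oscillations gives

$$
\lim_{\varepsilon\to0}\int u=M+\frac{a^2}2\int_B\Big(jrk'+\tfrac12j^2r^2w_0k''\Big)+O(a^3)>M,
$$

where $k'$ and $k''$ are evaluated at $r(w_0+I_0)$. So a fixed number of doses is left over. Since $\Phi\ge c$, replacing $u$ by $Mu/\int u$ lowers $D$ by a fixed amount. ∎

**Remark 2.1.** All-or-nothing allocations with $o(1/\varepsilon)$ intervals miss $\mathcal D_0$ by a fixed amount. Indeed, (2.7) with $\tilde z=\tilde w=\bar w\mathbf 1_{\{u>0\}}$ gives

$$
D(u)=\mathcal D_0+\tau_0\Big(K-\int v\Big)+\int\Delta(\cdot,\tilde w)+o(1).
$$

By the proof of Lemma 2, either $\Delta(\cdot,0)$ and $\Delta(\cdot,\bar w)$ are both positive on an open set, or $\Delta(\cdot,0)\ge c$ everywhere. In both cases the two middle terms have a positive sum, bounded away from zero.

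### 2.4 Behavior near a well-chosen age

From now on A.3 holds, and $J$ is Gaussian or exponential. We fix a sequence $\varepsilon\to0$ and optimal $u_\varepsilon$, with multipliers $\tau_\varepsilon$. Arguing by contradiction, it suffices to prove Theorems 3 and 4 along a subsequence, with constants depending on that subsequence.

**Proposition 2.3.** *Along a subsequence, $\tau_\varepsilon\to\tau_0$, and there are $x_0\in(0,A)$ and $w_*\in\mathcal W(x_0)\cap(0,\bar w(x_0))$ such that, as $(x,\varepsilon)\to(x_0,0)$,*

$$
w_\varepsilon(x)\to w_*,\qquad\Lambda_\varepsilon(x)\to\Lambda_0:=r(x_0)(w_*+I_0(x_0)),\qquad\Phi_\varepsilon(x)\to\tau_0 .
$$

*Proof. Step 1. Choice of $x_0$.* By (2.8), we may assume that $\varepsilon^{-1}\mathcal E_\varepsilon\,dx$ converges weakly to a finite measure $\sigma$. We may also assume that $u_\varepsilon\to u_\infty$ weakly-$*$. In the set given by part 3 of Lemma 2 for $u_\infty$, choose a Lebesgue point $x_0\in(0,A)$ of $u_\infty$ that is not an atom of $\sigma$.

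*Step 2. Blow-up.* Take any further subsequence and any $x_\varepsilon\to x_0$, and use the variable $t=(x-x_\varepsilon)/\varepsilon$. Since $\sigma(\{x_0\})=0$, we have $\mathcal E_\varepsilon\to0$ in $L^1_{\rm loc}(dt)$.

By (2.5), after extraction $\rho_\varepsilon\,dt$ converges vaguely to a measure $\rho_\infty$ with uniformly bounded mass on unit intervals. As $\Pi_{\tau_0}(x_0)>0$, the last term of $\mathcal E_\varepsilon$ gives $J*(\rho_\infty-dt)=0$. Since $\hat J$ is smooth and does not vanish, $\rho_\infty=dt$.

The functions $w_\varepsilon$ and $q_\varepsilon$ are bounded and uniformly Lipschitz in $t$, so after extraction they converge locally uniformly. The first two terms of $\mathcal E_\varepsilon$ show that the limit $w_\infty$ takes its values in the finite set $\mathcal W(x_0)$. It is therefore constant.

Consequently $\Lambda_\varepsilon\to\Lambda_\infty=r(x_0)(w_\infty+I_0(x_0))$, and $u_\varepsilon=\rho_\varepsilon w_\varepsilon k(\Lambda_\varepsilon)$ tends weakly to $U(x_0,w_\infty)$. The limit of (2.3) is

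$$
p=1+\theta_\infty\,J*p,\qquad \theta_\infty=r(x_0)\,U(x_0,w_\infty)\,e^{-\Lambda_\infty}<1 .
$$

Its only bounded solution is constant. Hence

$$
\Phi_\varepsilon\to\frac{g(\Lambda_\infty)}{1-\theta_\infty}=\frac1{\partial_wU(x_0,w_\infty)}.
$$

*Step 3. Conclusion.* By Step 2, the distance from $w_\varepsilon(x)$ to $\mathcal W(x_0)$ tends to zero as $(x,\varepsilon)\to(x_0,0)$. Extract so that $w_\varepsilon(x_0)\to w_*\in\mathcal W(x_0)$. Since $w_\varepsilon$ is continuous and $\mathcal W(x_0)$ is finite, $w_\varepsilon(x)\to w_*$ as $(x,\varepsilon)\to(x_0,0)$.

In the same limit, Step 2 now gives

$$
\Lambda_\varepsilon(x)\to\Lambda_0,\qquad J_\varepsilon u_\varepsilon(x)\to U(x_0,w_*),\qquad\Phi_\varepsilon(x)\to1/\partial_wU(x_0,w_*).
$$

As $J_\varepsilon u_\varepsilon\to u_\infty$ weakly, we find $u_\infty(x_0)=U(x_0,w_*)$. The choice of $x_0$ then excludes both $w_*=0$ and $w_*=\bar w(x_0)$. Thus $1/\partial_wU(x_0,w_*)=\tau_0$.

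Finally, suppose that $\tau_\varepsilon$ does not tend to $\tau_0$. Along a subsequence, (2.4) would give $u_\varepsilon\equiv0$ or $u_\varepsilon\equiv S_0$ on a fixed neighborhood of $x_0$. This contradicts $0<u_\infty(x_0)<S_0(x_0)$. ∎

In the rest of the paper we use the variable $t=(x-x_0)/\varepsilon$ and drop the index $\varepsilon$. We set $r_0=r(x_0)$ and $u_*=U(x_0,w_*)\in(0,S_0(x_0))$.

### 2.5 Fragmentation for Gaussian contacts

Let $G$ denote convolution with the standard Gaussian. For a small $a>0$, set

$$
s=\varepsilon^{-2/3},\qquad\ell=a/\varepsilon,\qquad Q=[-\ell,\ell].
$$

A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-c's})$ for some $c'>0$. Negligible and $o(1)$ terms may depend on $a$, but the constants $c,C$ do not.

The bounded functions to which we apply $G$ are cut off outside $[-2\ell,2\ell]$. On $Q$, this changes (2.1) and (2.3) by negligible terms.

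Set $b=-\tau k'$, $b_0=-\tau_0k'(\Lambda_0)>0$ and $b_0'=-\tau_0k''(\Lambda_0)<0$. Part 2 of Lemma 2 reads

$$
1-\tau_0k(\Lambda_0)+r_0w_*b_0=0,\qquad\kappa:=2r_0b_0-r_0^2w_*|b_0'|>0.\tag{2.9}
$$

The function $F=p-\tau k(\Lambda)$ has the sign of $\Phi-\tau$. By (2.3),

$$
F=1-\tau k(\Lambda)+r\,G\big(z\,b(\Lambda)+ue^{-\Lambda}F\big)+\mathrm{negl}\quad\text{on }Q.\tag{2.10}
$$

#### 2.5.1 Construction of a reference profile

We first solve (2.1) and (2.10) with $F=0$, up to negligible errors. We iterate on shrinking complex domains, in the manner of [15].

**Lemma 3.** *For $a$ small and then $\varepsilon$ small, there are holomorphic functions $z_*,\Lambda_*$ on $\{|t|<8\ell\}$, real on the real axis, such that $|z_*-w_*|+|\Lambda_*-\Lambda_0|\le Ca$ and, on $Q$,*

$$
\Lambda_*=G\big(r(z_*+I_0)\big)+\mathrm{negl},\qquad 1-\tau k(\Lambda_*)+r\,G\big(z_*b(\Lambda_*)\big)=\mathrm{negl}.
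$$

*Proof.* Let $\tilde G$ be convolution with the Gaussian restricted to $[-\sqrt s,\sqrt s]$ and normalized to have mass one. On bounded functions it differs negligibly from $G$. For holomorphic $y$ close to $w_*$, set

$$
\Lambda[y]=\tilde G(r(y+I_0)),\qquad\mathcal F[y]=1-\tau k(\Lambda[y])+r\,\tilde G\big(y\,b(\Lambda[y])\big).
$$

Let $B_n$ be the disc of center $0$ and radius $10\ell-3n\sqrt s$. Define $y_0=w_*$ and $y_{n+1}=y_n-\mathcal F[y_n]/\kappa$ on $B_{n+1}$. We may assume that $|\tau-\tau_0|\le a$. Then (2.9) gives $|y_1-y_0|\le Ca$.

Suppose that $y_{n-1}$ and $y_n$ are within $\eta$ of $w_*$, where $a\le\eta$. Let $d=y_n-y_{n-1}$. On $B_{n+1}$,

$$
\mathcal F[y_n]-\mathcal F[y_{n-1}]=2r_0b_0\,\tilde Gd+r_0^2w_*b_0'\,\tilde G^2d+O(\eta)\sup_{B_n}|d|.
$$

By Cauchy's estimate on $d'$, both $\tilde Gd$ and $\tilde G^2d$ equal $d+O(s^{-1/2})\sup_{B_n}|d|$ there. For a small fixed $\eta$, the definition of $\kappa$ therefore gives

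$$
\sup_{B_{n+1}}|y_{n+1}-y_n|\le\tfrac12\sup_{B_n}|y_n-y_{n-1}|.
$$

If $a$ is small, all iterates thus stay within $2Ca\le\eta$ of $w_*$. We stop at $n=\lfloor\ell/(3\sqrt s)\rfloor=\lfloor as/3\rfloor$, where $\mathcal F[y_n]=O(2^{-n})$ is negligible. Take $z_*=y_n$ and $\Lambda_*=\Lambda[y_n]$. ∎

#### 2.5.2 Exponential closeness to the reference profile

Let $\delta>0$ be small. By Proposition 2.3 and Lemma 3, we can choose $a\le\delta$ so that, for small $\varepsilon$,

$$
|w-w_*|+|z_*-w_*|+|\Lambda-\Lambda_0|+|\Lambda_*-\Lambda_0|+|F|+|\tau-\tau_0|\le\delta\quad\text{on }[-2\ell,2\ell].
$$

On this interval set

$$
f=r(z-z_*),\qquad\lambda=\Lambda-\Lambda_*,\qquad\alpha=b(\Lambda_*)/r .
$$

Then $\lambda=Gf+\mathrm{negl}$ on $Q$. Because $0<u_*<S_0(x_0)$,

$$
f\le-c\ \text{ where }u=0,\qquad f\ge c\ \text{ where }u=S_0.\tag{2.11}
$$

We use the weight $\omega(t)=e^{-t^2/s^2}$ and the norm $\|\phi\|_\omega=\int_Q\omega|\phi|$. Since $\ell^2/s^2=a^2s$, the integral of $\omega$ outside $Q$ is negligible.

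**Proposition 2.4.** *If $\delta$ is small enough, then $\int_{\mathbb R}\omega|Gf|$ is negligible.*

We need two facts about Gaussian convolution, whose proofs we postpone.

**Lemma 4 (Weighted positivity).** *If $\varphi$ is real, $|\varphi|\le1$ and $s\ge2$, then $\int_{\mathbb R}\omega\,\varphi\,G\varphi\ge-Cse^{-s/2}$.*

**Lemma 5 (Commutator).** *We have $\|G(\alpha f)-\alpha Gf\|_\omega\le o(1)\|Gf\|_\omega+\mathrm{negl}$.*

*Proof of Proposition 2.4. Step 1. Two forms of the equation.* Set

$$
\psi=z\big(b(\Lambda)-b(\Lambda_*)\big)+ue^{-\Lambda}F,\qquad \varphi=2\alpha f+\psi .
$$

Subtracting the second equation of Lemma 3 from (2.10) gives, on $Q$,

$$
F/r=\alpha\lambda+G(\alpha f)+G\psi+O(\delta|\lambda|)+\mathrm{negl}.
$$

By Lemma 5, this can be written in two ways:

$$
F/r=2\alpha\lambda+G\psi+R_1=G\varphi+R_2,\qquad\|R_i\|_\omega\le C\delta\|\lambda\|_\omega+\mathrm{negl}.\tag{2.12}
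$$

*Step 2. $F$ controls $\lambda$.* For $|t|\le2\ell$ we have $\omega(t+y)\le\omega(t)e^{4\ell|y|/s^2}$, and $\ell/s^2\to0$. By the symmetry of $G$, bounded functions $h,\phi\ge0$ thus satisfy

$$
\|h\,G\phi\|_\omega\le\|(Gh+o(1))\,\phi\|_\omega+\mathrm{negl}.\tag{2.13}
$$

We have $|\psi|\le|b_0'|z|\lambda|+C\delta|\lambda|+C|F|$. The first form of (2.12), together with (2.13) for $h=1$, gives

$$
\frac{2b_0}{r_0}|\lambda|\le|b_0'|\,G(z|\lambda|)+R,\qquad\|R\|_\omega\le C\|F\|_\omega+C\delta\|\lambda\|_\omega+\mathrm{negl}.\tag{2.14}
$$

Multiply by $\omega z$ and integrate. Since $Gz=w_*+O(\delta)$ on $Q$, (2.13) with $h=z$ yields

$$
\Big(\frac{2b_0}{r_0}-|b_0'|w_*-C\delta\Big)\|z\lambda\|_\omega\le C\|R\|_\omega+\mathrm{negl}.
$$

By (2.9), the factor on the left is $\kappa/r_0^2-C\delta$, which is positive for small $\delta$. Inserting this bound in (2.14) and absorbing the term $C\delta\|\lambda\|_\omega$, we get

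$$
\|\lambda\|_\omega\le C\|F\|_\omega+\mathrm{negl}.\tag{2.15}
$$

*Step 3. The sign condition.* We have $|\psi|\le C\delta$. So (2.4) and (2.11) give $\varphi F\le-c|F|$ a.e. on $Q$. By Lemma 4 and the second form of (2.12),

$$
-\mathrm{negl}\le\int_{\mathbb R}\omega\,\varphi\,G\varphi\le-c\|F\|_\omega+C\delta\|\lambda\|_\omega+\mathrm{negl}.
$$

For small $\delta$, (2.15) now shows that $\|F\|_\omega$ and $\|\lambda\|_\omega$ are negligible. Since $\lambda=Gf+\mathrm{negl}$ on $Q$, the proposition follows. ∎

We now prove the two lemmas.

*Proof of Lemma 4.* The function $W=G\varphi$ is entire, and $|W(t+iy)|\le e^{y^2/2}$. We use the following identity, of Bargmann transform type:

$$
\int_{\mathbb R}\omega\varphi W=\sqrt{\frac2\pi}\iint_{\mathbb R^2}|W(t+iy)|^2\,\operatorname{Re}\omega(t+iy)\,e^{-2y^2}\,dt\,dy.\tag{2.16}
$$

To check it, write $t_0=(t_1+t_2)/2$ and $d=t_1-t_2$. Then

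$$
|W(t+iy)|^2e^{-2y^2}=\frac1{2\pi}\iint\varphi(t_1)\varphi(t_2)\,e^{-(t-t_0)^2-d^2/4-y^2+idy}\,dt_1\,dt_2 .
$$

The integral in $(t,y)$ of this exponential against $e^{i\xi(t+iy)}$ is $\pi e^{-d^2/2}e^{i\xi t_2}$. The weight $\omega$ is a superposition of the functions $e^{i\xi t}$, with density proportional to $e^{-s^2\xi^2/4}$. All integrals converge absolutely for $s\ge2$, and (2.16) follows by taking real parts.

Now $\operatorname{Re}\omega(t+iy)=e^{(y^2-t^2)/s^2}\cos(2ty/s^2)$ is negative only where $|ty|\ge\pi s^2/4$. On that set,

$$
P:=t^2/s^2+y^2/2\ge\sqrt2\,|ty|/s\ge s.
$$

The integrand of (2.16) has modulus at most $e^{-P}$. Its negative part thus has integral at most $e^{-s/2}\iint e^{-P/2}\le Cse^{-s/2}$. ∎

From now on $W=Gf$, and we set

$$
m(y)=\int_{\mathbb R}|(\omega W)(t+iy)|\,dt.
$$

We have $m(y)\le Cse^{y^2}$, and $\log m$ is convex by the three lines theorem.

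*Proof of Lemma 5.* Let $m_0=m(0)+e^{-s}=\|W\|_\omega+\mathrm{negl}$. For $|y|\le1$ and large $s$, convexity gives

$$
m(y)\le m_0(Cse^s)^{|y|}\le m_0e^{2s|y|}.
$$

For $t\in Q$ and complex $|\zeta|\le1$ we have $\omega(t)\le C|\omega(t+\zeta)|$. Hence $\|W(\cdot+\zeta)\|_\omega\le Cm_0e^{2s|\zeta|}$.

Consider the moments

$$
W_n(t)=\int(y-t)^nJ(t-y)f(y)\,dy=\partial_\zeta^n\big[e^{\zeta^2/2}W(t+\zeta)\big]_{\zeta=0}.
$$

For $1\le n\le s$, Cauchy's formula on $|\zeta|=n/s$ gives

$$
\|W_n\|_\omega\le C\,n!\,(s/n)^ne^{2n}m_0\le C(e^2s)^nm_0 .
$$

The function $\alpha$ is holomorphic and bounded on $\{|t|<8\ell\}$. Its $n$-th Taylor coefficient at $t\in Q$ is thus at most $C(7\ell)^{-n}$. Expand it to order $\lfloor s\rfloor$ in

$$
\big(G(\alpha f)-\alpha Gf\big)(t)=\int\big(\alpha(y)-\alpha(t)\big)J(t-y)f(y)\,dy.
$$

The polynomial terms contribute at most $Cm_0\sum_{n\ge1}(Cs/\ell)^n=o(1)\,m_0$.

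On the support of $f$ we have $|y-t|\le3\ell$, so the remainder is at most $C(|y-t|/\ell)^{n}$ with $n=\lfloor s\rfloor+1$. Its Gaussian mean is at most $C(\sqrt n/\ell)^n$, which is negligible. ∎

#### 2.5.3 Counting the intervals

*Proof of Theorem 3.* Fix $\delta$ and $a$ as in Proposition 2.4. Then $m(0)\le e^{-c_1s}$ for some $c_1>0$ and all small $\varepsilon$. Let $Y=\frac14\sqrt{c_1s}$. We have $m(\pm2Y)\le Cse^{c_1s/4}$, so by convexity $m(y)\le e^{-c_1s/3}$ for $|y|\le Y$.

Fix $a'\in(0,a)$ with $a'^2<c_1/3$. For $|t|\le a'/\varepsilon$ we have $|\omega(t+iy)|\ge e^{-a'^2s}$. By the mean value property on unit discs, $W(t+iy)$ is negligible, uniformly for $|t|\le a'/(2\varepsilon)$ and $|y|\le Y/2$.

For such a $t$, set $f_t(y)=f(y)J(t-y)$. The Fourier transform of $f_t$ has modulus $e^{-\xi^2/2}|W(t-i\xi)|$. Let $\Theta\ge0$ be the Fejér kernel of mass one with spectrum $[-Y/2,Y/2]$. Then $(\Theta*f_t)(t)$ is negligible.

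Suppose that $u=0$ a.e., or that $u=S_0$ a.e., on $[t-B/Y,t+B/Y]$. The mass of $\Theta$ outside $[-B/Y,B/Y]$ is at most $C/B$. So (2.11) gives $|(\Theta*f_t)(t)|\ge c-C/B$. For a large fixed $B$, this is a contradiction.

By Theorem 1, each of these intervals therefore contains an endpoint of $E$. The number of disjoint ones is at least a fixed multiple of $Y/\varepsilon=\frac14\sqrt{c_1}\,\varepsilon^{-4/3}$. ∎

### 2.6 Partial coverage for exponential contacts

*Proof of Theorem 4.* Here $o(1)$ refers to the limit $(x,\varepsilon)\to(x_0,0)$, and primes denote derivatives in $t$. We have $(J*h)''=J*h-h$. By (2.1), (2.3) and Proposition 2.3,

$$
\Lambda''=-r_0\,g(\Lambda_0)(u-u_*)+o(1),\qquad q''=-\tau_0k(\Lambda_0)e^{-\Lambda_0}(u-u_*)+o(1).
$$

These second derivatives are bounded, and $\Lambda$ and $q$ tend to constants. Hence $\Lambda'$ and $q'$ are $o(1)$. Differentiating $\Phi=g(\Lambda)(1+rq)$ twice gives, a.e.,

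$$
\Phi''=-2r_0\tau_0e^{-\Lambda_0}(u-u_*)+o(1).\tag{2.17}
$$

By (2.4), on a fixed neighborhood of $x_0$ we thus have $|\Phi-\tau|''\ge c$ wherever $\Phi\ne\tau$.

Suppose that $\Phi(t)\neq\tau$. Moving in a direction in which $|\Phi-\tau|$ does not initially decrease, we find $|\Phi-\tau|\ge c/2$ at $t+1$ or at $t-1$. This contradicts Proposition 2.3 on a smaller fixed neighborhood of $x_0$.

So $\Phi\equiv\tau$ there, and (2.17) gives $u=u_*+o(1)$ a.e. Since $0<u_*<S_0(x_0)$, the theorem follows. ∎
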